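# A Short Proof that Set Partitioning Dominates the Segment Model for Rectangular Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a rectangle and $P$ a finite set of points in its interior. The problem RGP asks for a shortest partition of $R$ into rectangles, none of which has a point of $P$ in its interior. De Meneses and de Souza gave two Integer Programming models for it, one with segment variables and one of set partitioning type. They proved that the linear relaxation of the second is always at least as strong as that of the basic segment model, and sometimes strictly stronger. We give a shorter, self-contained proof of both assertions. One application of inclusion–exclusion yields the constraints at terminal and Steiner points together. Strictness is certified by a $3\times3$ table of integers on an instance with three points.

**Keywords:** Rectangular Partition, Set Partitioning, Linear Relaxation, Inclusion–Exclusion.

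## 1 Introduction

An instance of the RGP consists of an axis-parallel rectangle $R$ and a finite set $P$ of points in its interior. We have to cut $R$ into smaller rectangles so that every point of $P$ lies on a cut and the total length of the cuts is minimum. The problem arises in VLSI design [4].

De Meneses and de Souza [5] solved the RGP exactly by means of two models. The *segment model* $F_S$ selects the cuts, while the *set partitioning model* $F_R$ selects the rectangles. Their central theoretical comparison, Theorem 5.2 of [5], says that $F_R$ gives the better linear programming bound.

In this paper we reprove that theorem in full. The idea is to weigh, for each grid segment, the rectangles that *cross* it instead of those that have it on their boundary. The rectangles crossing two orthogonal segments at a point are exactly those that have the point in their interior. The constraints of $F_S$ follow at once from this fact.

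Section 2 reviews earlier work and indicates what we take from it. Section 3 defines the two relaxations. Section 4 contains the proof, and Section 5 closes with some remarks.

## 2 Earlier Work

Lingas *et al.* [4] showed that the search for an optimal partition can be confined to the grid induced by $P$. Both models are built on this grid. Approximation algorithms for the RGP are analyzed in [3], and exact methods are developed further in [1]. Our proof uses none of these results.

The closest work is the original proof in [5], the only proof of the theorem known to us. All our comparisons and theorem numbers refer to the technical report version. That proof maps a fractional solution of $F_R$ to a vector of segment variables and checks its feasibility in four cases. The two main cases are separate computations, one for terminal points and one for Steiner points, in eight partial sums that classify the rectangles around the point. For strictness, optimal solutions of both relaxations are displayed on one instance and their values are reported. The text gives no certificate for the lower bound on $F_R$.

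We keep the map of [5], but write it in complementary form. This form is not new either. It measures whether two adjacent cells are covered by different sets, as in the branching rule of Ryan and Foster [6]. For convex partitions it follows from equations (6)–(9) of Sapucaia, de Rezende and de Souza [7], and the related balance between the two sides of an edge is the basis of the model of Cambazard and Catusse [2]. The arrangement of points in our example is the one underlying the Class III inequalities of [5].

Our contribution is the replacement of the two computations by the single inequality (7) below, together with a certificate of strictness that can be checked by hand.

## 3 Definitions and the Two Relaxations

**Definition 3.1** *The horizontal and vertical lines through the points of $P$ divide $R$ into* **cells**. *A crossing of two of these lines is a* **grid point**. *It is a* **terminal** *point if it belongs to $P$ and a* **Steiner** *point otherwise. A side of a cell is a* **border segment** *if it lies on the boundary of $R$ and a* **grid segment** *otherwise. A* **feasible rectangle** *is a rectangle that is a union of cells and has no terminal point in its interior.*

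Cells are called canonical rectangles in [5]. A border segment is a side of one cell, and a grid segment is a side of two. Four grid segments meet at each grid point, and any two orthogonal ones among them are sides of a common cell.

The relaxation of $F_S$ has a variable $x_e$ for each grid segment $e$, whose length we denote by $d_e$. It minimizes $dx=\sum_e d_ex_e$ subject to

$$x_e+x_f\ge 1\qquad\text{at each terminal point } p,\tag{1}$$

$$x_e+x_f\ge x_g\qquad\text{at each Steiner point } p,\tag{2}$$

$$0\le x\le 1.\tag{3}$$

Here $e,f$ range over the orthogonal pairs of grid segments at $p$, and $g$ is either of the other two grid segments at $p$. Constraints (1) and (2) are the Class I and Class II inequalities of [5].

The relaxation of $F_R$ has a variable $y_K$ for each feasible rectangle $K$. Its cost is $c_K=\mathrm{Per}(K)+b_K$, where $\mathrm{Per}$ denotes the perimeter and $b_K$ is the length of the boundary shared by $K$ and $R$. The relaxation minimizes $cy=\sum_K c_Ky_K$ subject to

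$$\sum_{K\supseteq A}y_K=1\quad\text{for each cell } A,\qquad y\ge0.\tag{4}$$

The bounds $y_K\le 1$ are implied by (4). Both programs have bounded feasible regions, and both are feasible: take $x=1$, and take $y_K=1$ on the cells and $y_K=0$ otherwise. We denote their optimal values by $Z^*$ and $W^*$, respectively.

## 4 Comparing the Two Relaxations

We first turn any solution of (4) into a solution of (1)–(3) with the corresponding cost. We then give an instance on which the two bounds differ.

### 4.1 From Rectangles to Segments

Fix a vector $y$ satisfying (4). The *weight* $y(\mathcal F)$ of a family $\mathcal F$ of feasible rectangles is the sum of $y_K$ over $K\in\mathcal F$. We use three kinds of families:

- $\mathcal K_A$ consists of the feasible rectangles containing the cell $A$, so that $y(\mathcal K_A)=1$;
- $\mathcal K_e$ consists of those containing both cells beside the grid segment $e$;
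- $\mathcal K_p$ consists of those containing all four cells around the grid point $p$, that is, having $p$ in their interior.

Define

$$x_e=1-y(\mathcal K_e).\tag{5}$$

**Proposition 4.1** *The vector $x$ satisfies (1), (2) and (3).*

**Proof:** If $e$ is a side of the cell $A$, then $\mathcal K_e\subseteq\mathcal K_A$, which gives (3).

Let $e$ and $f$ be orthogonal grid segments at a grid point $p$, and let $A$ be the cell having both as sides. A rectangle that contains three of the cells around $p$ also contains the fourth. Therefore

$$\mathcal K_e\cup\mathcal K_f\subseteq\mathcal K_A\qquad\text{and}\qquad\mathcal K_e\cap\mathcal K_f=\mathcal K_p.\tag{6}$$

By inclusion–exclusion,

$$x_e+x_f\;=\;2-y(\mathcal K_e\cup\mathcal K_f)-y(\mathcal K_e\cap\mathcal K_f)\;\ge\;1-y(\mathcal K_p).\tag{7}$$

If $p$ is a terminal point, then $\mathcal K_p$ is empty and (7) is (1). For any grid segment $g$ at $p$ we have $\mathcal K_p\subseteq\mathcal K_g$. So the right-hand side of (7) is at least $x_g$, which gives (2). □

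**Proposition 4.2** *We have $\sum_K b_Ky_K=\mathrm{Per}(R)$ and $cy=2\,dx+2\,\mathrm{Per}(R)$.*

**Proof:** A border segment lies on the boundary of exactly those rectangles that contain its cell, and their weight is $1$. A grid segment $e$ between cells $A$ and $B$ lies on the boundary of exactly those rectangles that contain one of $A,B$ but not both. Their weight is $y(\mathcal K_A)+y(\mathcal K_B)-2y(\mathcal K_e)=2x_e$. Multiplying by the lengths of the segments and summing, we get

$$\sum_K b_Ky_K=\mathrm{Per}(R)\qquad\text{and}\qquad\sum_K\mathrm{Per}(K)\,y_K=2\,dx+\mathrm{Per}(R).$$

The sum of the two left-hand sides is $cy$. □

### 4.2 An Instance with Different Bounds

Let $R=[0,5]^2$ and $P=\{(1,1),(1,2),(2,1)\}$, as in Figure 1. The columns have widths $1,1,3$ and the rows have heights $1,1,3$. The only Steiner point is $S=(2,2)$.

```
5 +---+---+-----------+
  |   |   :           |
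  | 3 | 2 :     3     |
  |   |   :           |
2 +---T---S-----------+
  | 2 | 1 |     2     |
1 +---T---T-----------+
  | 1 | 2 |     3     |
0 +---+---+-----------+
  0   1   2           5
```

*Figure 1: The terminal points are marked T. The labels in the cells add up to 19.*

**Proposition 4.3** *For this instance, $2Z^*+2\,\mathrm{Per}(R)\le57$ and $W^*\ge58$.*

**Proof:** Give the value $0$ to the dotted segment from $S$ to $(2,5)$, and the value $1/2$ to every other grid segment. All segments at terminal points have value $1/2$, so (1) holds. At $S$ we have $x_e+x_f\ge1/2\ge x_g$, so (2) holds. The grid segments have total length $20$, hence $Z^*\le(20-3)/2$. Since $\mathrm{Per}(R)=20$, the first bound follows.

For the second bound, let $u(K)$ be the sum of the labels of the cells in $K$. We claim that every feasible rectangle satisfies

$$u(K)\le\mathrm{width}(K)+\mathrm{height}(K).\tag{8}$$

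**Case 1:** $K$ lies in one row or one column. The figure's labels and cell sizes are symmetric about the diagonal, so we may assume that $K$ lies in a row. Subtracting from each label the width of its cell leaves $(0,1,0)$ in the bottom row, $(1,0,-1)$ in the middle row and $(2,1,0)$ in the top row. In each row the positive entries add up to the height of that row. Hence $u(K)-\mathrm{width}(K)\le\mathrm{height}(K)$.

**Case 2:** $K$ spans at least two rows and two columns. Then $K$ has a grid point in its interior, and $S$ is the only one allowed there. So $K=[1,5]^2$, and both sides of (8) equal $8$.

Now let $y$ satisfy (4), so that each cell is covered with weight $1$. By (8) and the first identity of Proposition 4.2,

$$cy\;\ge\;2\sum_K u(K)\,y_K+\mathrm{Per}(R)\;=\;2\cdot19+20\;=\;58.\qquad\square$$

### 4.3 The Dominance Theorem

The three propositions together give Theorem 5.2 of [5].

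**Theorem 4.1** *For every instance $(R,P)$ of the RGP, the optimal values $Z^*$ and $W^*$ of the linear relaxations of $F_S$ and $F_R$ satisfy*

$$W^*\ge2Z^*+2\,\mathrm{Per}(R).$$

*There is an instance for which the inequality is strict.*

**Proof:** Let $y$ be optimal for the relaxation of $F_R$, and define $x$ by (5). Proposition 4.1 gives $dx\ge Z^*$. By Proposition 4.2,

$$W^*=2\,dx+2\,\mathrm{Per}(R)\ge2Z^*+2\,\mathrm{Per}(R).$$

Proposition 4.3 gives an instance with strict inequality. □

## 5 Concluding Remarks

The proof shows that the Class I and Class II inequalities have a common source. Both follow from (7), and the only special feature of a terminal point is that no feasible rectangle has it in its interior. The argument needs no description of the integer solutions of either model, and the example needs no linear programming solver.

Like the original theorem, Theorem 4.1 concerns the basic segment model (1)–(3). We make no claim about the model strengthened by the inequalities of Classes III to VI of [5].

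## References

[1] F. C. Calheiros, A. Lucena, and C. C. de Souza. Optimal Rectangular Partitions. *Networks*, 41(1):51–67, 2003.

[2] H. Cambazard and N. Catusse. An Integer Programming Formulation Using Convex Polygons for the Convex Partition Problem. arXiv:2012.07939, 2020.

[3] T. F. Gonzalez and S. Q. Zheng. Improved Bounds for Rectangular and Guillotine Partitions. *J. Symbolic Computation*, 7:591–610, 1989.

[4] A. Lingas, R. Y. Pinter, R. L. Rivest, and A. Shamir. Minimum Edge Length Partitioning of Rectilinear Polygons. In *Proc. 20th Annual Allerton Conference on Communication, Control, and Computing*, 1982.

[5] C. N. de Meneses and C. C. de Souza. Exact Solutions of Rectangular Partitions via Integer Programming. Technical Report IC-98-35, Instituto de Computação, Universidade Estadual de Campinas, 1998. Journal version: *International Journal of Computational Geometry & Applications*, 10(5):477–522, 2000.

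[6] D. M. Ryan and B. A. Foster. An Integer Programming Approach to Scheduling. In A. Wren (ed.), *Computer Scheduling of Public Transport*, pages 269–280. North-Holland, 1981.

[7] A. Sapucaia, P. J. de Rezende, and C. C. de Souza. Solving the Minimum Convex Partition of Point Sets with Integer Programming. arXiv:2012.03381, 2020.
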